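# Linearly Many Candidate Full Sets for Rectilinear Steiner Minimal Trees on Uniformly Random Terminals

Claude

*Autonomous unpublished manuscript*

A rectilinear Steiner minimal tree can be computed by listing candidate full sets and then selecting among them. For $n$ terminals drawn independently and uniformly from a square, we prove that one elementary test leaves an expected $O(0.999^k n)$ candidates of size $k$, uniformly in $n$ and $k$. The expected total is therefore linear, and we list all candidates in $O(n)$ expected time on a real RAM with the floor function. The earlier bounds, $O(n^2)$ for fixed $k$ by Salowe and Warme and $O(\pi^k n)$ by Wulff-Nilsen, give no polynomial bound on the total. We also show that no valid test can achieve faster than exponential decay in $k$. The selection step is not addressed.

## 1. INTRODUCTION

Let $V$ be a set of $n$ terminals in the plane. Salowe and Warme [9] compute a shortest rectilinear interconnection of $V$ in two steps. Step 1 lists *candidate full sets*, the subsets of $V$ that have not been ruled out as pieces of an optimal tree. Step 2 searches for the best combination of candidates. Although $V$ has $2^n$ subsets, the number of candidates in their experiments on uniformly distributed terminals grew only linearly.

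Their analysis accounts for part of this behavior. The expected number of candidates of size $k$ is $O(n^2)$ when $k$ is constant [9, Theorem 9] and $O(1)$ when $k=\Omega(n)$ [9, Theorem 10]. They asked for a stronger result. The best later bound known to us is Wulff-Nilsen's $O(\pi^k n)$ [12], which has the right order for fixed $k$ but grows with $k$. To our knowledge, no polynomial bound on the expected total has been proved for any Step 1 whose tests run in polynomial time.

We prove a linear bound for independent uniform terminals in a square. Two of the tests in [9] are strengthened to a single *cut test*, after which the expected number of candidates of size $k$ is $O(0.999^k n)$ for all $n$ and $k$. Consequently, Step 1 can be carried out in linear expected time. The constant $0.999$ has not been optimized; what matters is that it is less than 1.

Section 4 shows that the two original tests would not suffice by themselves, since they leave $2^{\Omega(\sqrt n)}$ candidates in expectation. The cut test appears in Section 5.1, the main theorem in Section 5.3, and the running time in Section 5.4. In Section 6, we show that exponential decay is the best possible and that pieces of logarithmic size occur in every optimal tree with high probability. One integral is estimated in the Appendix.

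## 2. TERMINOLOGY

Distances $\|a-b\|$ are rectilinear. For a point or a set $A$, let $B(A,r)$ be the set of points at distance less than $r$ from $A$. We write $t_+=\max(t,0)$. All implied constants are absolute.

In probabilistic statements, $V$ consists of $n$ independent uniform points in $Q=[0,L]^2$, where $L=\sqrt n$. The scale of the square affects none of the counts. We always assume that $V$ is in *general position*, meaning that no two terminals share a coordinate. This holds with probability 1.

A *tree* is a connected, acyclic union of finitely many horizontal and vertical line segments, with a designated set of terminals that includes its leaves. Its terminals, corner points, and branch points cut it into *segments*. Its *size* is its number of terminals. A *Steiner minimal tree* (SMT) is a shortest tree with terminal set $V$. Splitting an SMT at the terminals that are not leaves gives its *full components*. A terminal set is a *full set* if all its terminals are leaves in each of its SMTs.

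A *comb* is a tree of the following form, up to translation and the symmetries of the square. Its *root* is a terminal at the origin. Its other terminals are $(x_i,(-1)^{i-1}h_i)$ for $1\le i\le m$, where $0=x_0<x_1<\dots<x_m$ and $h_i>0$. It consists of the *spine* $[0,x_m]\times\{0\}$ and a vertical *tooth* from each *foot* $(x_i,0)$, $i\geq 1$, to the $i$th terminal. The segments of the spine are the *gaps*, and their lengths are $g_i=x_i-x_{i-1}$.

A *Hwang tree* is a comb, possibly with one more terminal joined from the right by a horizontal segment to the interior of the last tooth. In that case the last tooth is *split*. A tree having several such descriptions is counted once for each. An SMT is *canonical* if all its full components are Hwang trees.

The *diamond* of a horizontal or vertical line segment $ab$ of length $r$ is $B(a,r)\cap B(b,r)$. It has area $r^2/2$. If $ab\subset Q$, then the half of the diamond on at least one side of $ab$ lies in $Q$. The *triangle* of an upward tooth is $\{(x,y):|x-x_i|<y<h_i\}$, and that of a downward tooth is the mirror image. It has area $h_i^2$ and contains the diamond of the tooth.

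## 3. LITERATURE SURVEY

The two-step method originates in the Euclidean algorithms of Winter [11] and of Cockayne and Hewgill [1]. Salowe and Warme [9] carried it to the rectilinear metric by means of Hwang's description of full components [8]. It is also the basis of the GeoSteiner program [10].

Zachariasen [13] generated Hwang trees by growing them from the root and pruning as they grow. His tests include empty diamonds and empty corner rectangles. He observed about $4n$ survivors on random inputs, and he bounded the expected number of each fixed size by $n$ times a power of $\log\log n$. Wulff-Nilsen [12] proved the bound $O(\pi^k n)$ for Hwang trees of size $k$ having empty and disjoint diamonds, which he calls lunes. His result is the closest to ours.

Worst-case bounds on the number of candidates are exponential. Ganley and Cohoon [6] gave one, and Fößmeier and Kaufmann [4] improved it using empty regions. Fuchs, Kern, and Wang [5] lowered the base to $1.357$. By a different method, Fomin et al. [3] solved the entire problem in worst-case time $2^{O(\sqrt n\log n)}$. Their algorithm does not bound the number of candidates.

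The exchange argument behind our test is that of [9, Theorems 6 and 7], and growing trees from the root is Zachariasen's idea. The new ingredient is a counting argument that uses disjoint empty regions along the whole spine and loses less than a factor of 1 per terminal.

## 4. INADEQUACY OF DIAMONDS AND TRIANGLES

For a comb, the region declared empty by [9, Theorem 6] lies in the triangle of a tooth. The region declared empty by [9, Theorem 7] is the diamond of a gap. These are the regions used to prove the $O(n^2)$ bound in [9]. No analysis based on them alone can give a polynomial total.

**Theorem 1.** *For large $n$, the expected number of subsets of $V$ spanned by a comb whose diamonds and triangles contain no terminal is at least $1.04^{\lfloor\sqrt n/8\rfloor}$.*

*Proof.* Let $m=\lfloor L/8\rfloor$. Consider combs with $m$ teeth, spine pointing right, root in $[0,L/2]\times[L/4,3L/4]$, and all $g_i,h_i\le4$. These combs lie in $Q$. Their diamonds and triangles cover an area of at most
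$$S=\sum_i (g_i^2/2+h_i^2)=O(\sqrt n).$$
The comb's own terminals avoid these regions provided that
$$x_{i+2r}-x_i\ge\min(h_i,h_{i+2r})\qquad(i,r\ge1,\ i+2r\le m).\tag{1}$$
The other terminals avoid them with probability at least $(1-S/n)^n=\Omega(e^{-S})$. Also, $n(n-1)\cdots(n-m)=\Omega(n^{m+1})$. The expected number of surviving combs is therefore at least
$$\Omega(n)\left(\int_0^4e^{-g^2/2}dg\int_0^4e^{-h^2}dh\right)^mP[(1)\text{ holds}].$$
In the last factor, the $g_i$ and $h_i$ are independent on $[0,4]$, with densities proportional to $e^{-g^2/2}$ and $e^{-h^2}$. The product of the two integrals exceeds $1.11$.

Let $\mu=\min(h_i,h_{i+2r})$. Removing the truncation at 4 can only increase the moments of $\mu$. Polar coordinates then give $\mu^2=X\sin^2\alpha$, where $X$ is exponential with mean 1 and $\alpha$ is independent and uniform on $[0,\pi/4]$. Hence,
$$E[\mu^{2r}]\le r!\,2^{1-r}(1/2-1/\pi).$$
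The density of a gap is less than $0.8$, so a given inequality in (1) fails with probability at most
$$p_r=\frac{0.8^{2r}}{(2r)!}\,r!\,2^{1-r}\left(\frac12-\frac1\pi\right).$$
Here $p_1<0.0583$ and $p_{r+1}/p_r=0.16/(2r+1)$, so $\sum_r p_r<0.062$.

Each event in (1) is increasing in the gaps and decreasing in the teeth. By Harris' inequality [7], such events are positively correlated under a product measure. Thus (1) holds with probability at least $\prod_r(1-p_r)^m\ge0.938^m$. Finally, $1.11\cdot0.938>1.04$, and a terminal set is spanned by at most four combs. ∎

## 5. THE ALGORITHM

Our Step 1 lists the Hwang trees that pass one test. We justify the test, estimate the area that it forces to be empty, count the survivors, and then show how to find them.

### 5.1. The Cut Test

We use Hwang's theorem [8] in the general-position form given in [9, Corollary 3].

**Theorem 2** (*Hwang*). *Every full set in general position has an SMT that is a Hwang tree.*

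Our definition also fixes the directions of the segments attached nearest the corner. These directions are forced, since otherwise flipping the corner would create an overlap and shorten the tree.

Starting from any SMT, we may repeatedly replace a full component by an equally short tree in which some terminal is not a leaf. When this is no longer possible, Theorem 2 applies to every component. Thus, for each SMT $T$, there is a canonical SMT in which the terminal set of each full component is contained in that of a full component of $T$. We call it a *refinement* of $T$.

Let $e$ be a segment of length $r$ in a tree $T$. Deleting the interior of $e$ leaves two components, $T'$ and $T''$. Define
$$F(e)=B(T',r)\cap B(T'',r),\qquad F(T)=\bigcup_eF(e).$$
The tree *passes the cut test* if $F(T)\cap V=\varnothing$. A *candidate* is a Hwang tree on terminals of $V$ that passes the cut test.

**Theorem 3.** *Every full component of an SMT passes the cut test. In particular, the full components of a canonical SMT are candidates.*

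*Proof.* Let $e$ be a segment of a full component, and suppose that $v\in F(e)\cap V$. Deleting the interior of $e$ divides the SMT into a part containing $T'$ and a part containing $T''$. The terminal $v$ belongs to one part, and it can be joined to the other by a path shorter than $e$. This contradicts minimality. ∎

The region $F(e)$ contains the diamond of $e$. If $T\subset Q$ and $M(T)$ is the length of a longest segment of $T$, it follows that
$$\operatorname{area}(F(T)\cap Q)\ge M(T)^2/4.\tag{2}$$

### 5.2. Restrictions Between Neighboring Teeth

Take three consecutive unsplit teeth of a Hwang tree in $Q$. Choose coordinates so that the outer two point upward and the feet have abscissae $0$, $g$, and $d=g+g'$. Let $h$ and $h'$ be the lengths of the left and right teeth, and let $\delta$ be the distance from the spine to the top of $Q$. The rectangle $(0,d)\times(0,\delta)$ is a *bay*. Distinct bays of a tree are disjoint.

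To bound the area of $F(T)$ in a bay, define
$$\psi_\delta(g,h)=gh+\frac{(g-h)_+^2}{4}-\left(\frac{g+h}{2}-\delta\right)_+^2$$
and, for $u,b\in[0,1]$,
$$U(u,b)=\operatorname{area}\{(x,y):u<x<1,\ \max(b,\min(x-u,1-x))<y<x\}.$$
Put $\Phi_\delta(h,g,g',h')=\infty$ if $\max(h,h')>\delta$ or $\min(h,h')>d$. Otherwise, put
$$\Phi_\delta(h,g,g',h')=\begin{cases}\psi_\delta(g,h)+\psi_\delta(g',h')&\text{if }h,h'\le d,\\ dh-d^2U(g/d,h'/d)&\text{if }h>d,\\ dh'-d^2U(g'/d,h/d)&\text{if }h'>d.\end{cases}$$

**Lemma 1.** *Let $T\subset Q$ be a Hwang tree whose own terminals avoid $F(T)$. In each bay, $\min(h,h')\le d$, and $F(T)$ covers an area of at least $\Phi_\delta(h,g,g',h')$.*

*Proof.* The terminal of the shorter outer tooth is at distance $d$ from the other outer tooth. If $d<\min(h,h')$, this terminal lies in the region $F(e)$ of its own tooth. This proves the first assertion. We also have $h,h'\le\delta$, since $T\subset Q$.

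Let $(x,y)$ be a point of the bay. If $x<y<h$, its distances to the left terminal and to the spine are $x+h-y$ and $y$. Both are less than $h$, so the point is in the region of the left tooth. If $y<x<g$ and $x+y<g+h$, its distances to the left tooth and to the middle foot are $x+(y-h)_+$ and $g-x+y$. Both are less than $g$, so the point is in the region of the left gap.

Up to a null set, these two regions cover the rectangle $(0,g)\times(0,h)$. When $h<g$, they also cover a right isosceles triangle on top of that rectangle, with base $g-h$ and apex at height $(g+h)/2$, except for any part above height $\delta$. The area so obtained is $\psi_\delta(g,h)$. The mirror argument applies over $(g,d)$, which settles the case $h,h'\le d$.

Now let $h>d$. Within $(0,d)\times(0,h)$, we have already covered the points with $y>x$, those with $x<g$, and those with $y<h'$. The diamond of the right gap covers those with $y<\min(x-g,d-x)$. The remaining points have area $d^2U(g/d,h'/d)$. The case $h'>d$ is symmetric. ∎

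The next estimate is proved in the Appendix. Because it holds for every $\delta$, trees near the boundary of $Q$ need no separate treatment.

**Lemma 2.** *For every $\delta>0$,*
$$\int_{(0,\infty)^4}e^{-2\Phi_\delta}\,dh\,dg\,dg'\,dh'<0.995.$$

Since $\Phi_\delta(tz)=t^2\Phi_{\delta/t}(z)$, a change of scale gives
$$\left\|e^{-0.999\,\Phi_\delta}\right\|_2<\frac{\sqrt{0.995}}{0.999}<0.9985.\tag{3}$$

### 5.3. The Expected Number of Candidates

We need a special case of Finner's inequality [2]. Suppose that $f_1,\dots,f_r$ are nonnegative measurable functions, each depending on some of the variables $z_1,\dots,z_s$, and that each variable occurs in exactly two of the functions. Then,
$$\int\prod_if_i\,dz\le\prod_i\|f_i\|_2,\tag{4}$$
where each norm is taken over the variables of that function. This follows by applying the Cauchy–Schwarz inequality to one variable at a time.

We can now prove the main theorem.

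**Theorem 4.** *Let $V$ consist of $n$ independent uniform points in $Q$. For all $2\le k\le n$, the expected number of candidates of size $k$ is $O(0.999^kn)$. More strongly,*
$$E\sum_T(1+M(T))^{10}=O(0.999^kn),$$
*where the sum is over the candidates of size $k$.*

*Proof.* A Hwang tree of size $k$ has $2k-2$ segments. It is determined by its root $p$, its vector $z$ of segment lengths, and one of at most 16 shapes. A shape specifies the direction of the spine, the side of the first tooth, and whether the last tooth is split. For each shape, the map from $(p,z)$ to the coordinates of the terminals is linear with determinant $\pm1$.

Let $A=\operatorname{area}(F(T)\cap Q)$. The contribution of one shape to the expectation is
$$\frac{n!}{(n-k)!\,n^k}\iint(1+M)^{10}\left(1-\frac An\right)^{n-k}dz\,dp,\tag{5}$$
where the integral is over the trees in $Q$ whose own terminals avoid $F(T)$.

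Write $r(j)=j!(e/j)^j$, with $r(0)=1$. Stirling's bounds give $r(n)\le e\sqrt n$ and $r(j)\ge\sqrt{j+1}$. The inequality $x^je^{-x}\le(j/e)^j$, applied with $x=n-A$ and $j=n-k$, yields
$$\frac{n!}{(n-k)!\,n^k}\left(1-\frac An\right)^{n-k}\le\frac{r(n)}{r(n-k)}e^{-A}\le e\sqrt k\,e^{-A}.\tag{6}$$
The last step uses $k(n-k+1)\ge n$.

Fix the root and the shape. This fixes the value of $\delta$ on each side of the spine. The first $(k-3)_+$ teeth are unsplit and determine $b=(k-5)_+$ bays. Let $\Phi_i$ be the bound of Lemma 1 for the $i$th bay. It depends only on $h_i,g_{i+1},g_{i+2},h_{i+2}$. The bays are disjoint, so $A\ge\sum_i\Phi_i$. Combining this with (2) gives
$$A\ge0.999\sum_{i=1}^b\Phi_i+\frac{M^2}{4000}.$$
Consequently,
$$(1+M)^{10}e^{-A}\le O(1)\,e^{-16M}\prod_{i=1}^be^{-0.999\,\Phi_i}.$$

Each segment length occurs in at most two of the $\Phi_i$. The number of further occurrences needed to make every length occur exactly twice is $2(2k-2)-4b\le16$. Since $z_j\le M$, we may bound $e^{-16M}$ by a product having one factor $e^{-z_j}$ for each missing occurrence of $z_j$. Each such factor has norm less than 1.

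Now extend the integration to all positive $z$. By (3) and (4), the integral over $z$ is $O(0.9985^b)$. The root ranges over an area of $n$, so (6) shows that (5) is
$$O(n\sqrt k\,0.9985^k)=O(0.999^kn).\qquad∎$$

**Corollary 1.** *The expected number of candidates and the expected sum of their sizes are both $\Theta(n)$. With probability $1-O(1/n)$, no candidate has size greater than $2000\ln n$.*

*Proof.* The upper bounds follow by summing over $k$ and applying Markov's inequality. For the lower bounds, the sizes of the full components of a canonical SMT sum to at least $n$. By Theorem 4, candidates larger than a suitable constant contribute at most $n/2$ to this sum in expectation. ∎

Further tests can only remove candidates. The upper bounds therefore hold for any generator of Hwang trees to which the cut test is added.

### 5.4. Generating the Candidates

**Theorem 5.** *There is a deterministic algorithm, on a real RAM with the floor function, that lists all candidates of any terminal set in general position. On $n$ independent uniform points in a square, its expected running time is $O(n)$.*

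*Proof.* Scale the input into $Q$. Call a single terminal or a candidate comb a *stem*. From any candidate, delete the last gap, the last tooth, and the extra segment if there is one. The result is a stem, because the remaining segments are unchanged and their regions $F(e)$ can only shrink. Thus every candidate is an *extension* of a stem by one or two terminals and at most four segments. The algorithm starts from the single terminals and finds all extensions of each stem that it meets.

*Finding the extensions.* For each $w=L/2^i\ge1$, divide $Q$ into square cells of side $w$. Bucket the terminals in the finest grid, and record which cells of each grid are occupied. This takes $O(n)$ time.

Let $P$ be a stem with root $p$, size $j$, and length $D$. Choose the smallest grid side $w\ge\min(D,L)$ for which every cell contained in $B(p,40w)$ is occupied. The value $w=L$ always qualifies. Collect the $Y$ terminals in the cells of side $w$ that meet $B(p,40w)$. Using only these terminals, form and test all extensions whose new segments are shorter than $8w$. There are $O(Y^2)$ of them, and each test takes $O(Y^3)$ time. The cost for $P$ is $O(w^2+Y^5)$.

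This procedure is correct when $w=L$, so suppose that $D\le w<L$. Assume that a candidate extending $P$ has a new segment $e$ of length at least $8w$, and choose $e$ nearest to $P$ in the tree. At most two new segments lie between $P$ and $e$, so $e$ begins within distance $17w$ of $p$. The diamond of the initial part of $e$ of length $8w$ is contained in $F(e)$. One half of this diamond lies in $Q$. That half contains a closed axis-parallel square of side $2w$, and hence a whole cell. The cell lies in $B(p,25w)$ and is therefore occupied, a contradiction.

Thus all new segments of a candidate extension are shorter than $8w$. Any extension $T$ with this property lies within distance $25w$ of $p$ and satisfies $F(T)\subset B(p,33w)$. The collected terminals therefore suffice both to form it and to test it.

*The expected cost.* Fix the labels and positions of the terminals of $P$, and condition on $P$ being a stem. We claim that its expected cost is $O((j+D^2)^5)$. If $j>n/2$ or $D>L/4$, this follows from the trivial bound $O(n^5)$.

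Otherwise, the remaining terminals are independent and uniform on $Q\setminus F(P)$. The set $F(P)$ lies in $B(p,2D)$, which has area $8D^2\le n/2$. The expected number of remaining terminals per unit area of $Q\setminus F(P)$ is thus between $1/2$ and $2$. In particular, the number of terminals within distance $O(w)$ of $p$ is at most $j$ plus a binomial variable with mean $O(w^2)$. Its tenth moment is $O((j+w^2)^{10})$.

It follows that the outcomes with $w\le\max(8D,2)$ contribute $O((j+D^2)^5)$. A larger $w$ is chosen only if one of $O(1)$ cells of side $w/2$ is empty. At least half of such a cell lies outside $F(P)$, so this has probability $O(e^{-w^2/16})$. By the Cauchy–Schwarz inequality, these outcomes contribute
$$\sum_wO\left(e^{-w^2/32}(j+w^2)^5\right)=O(j^5).$$
This proves the claim.

The single terminals therefore cost $O(n)$ in expectation. For a comb, $D\le2jM(P)$. By Theorem 4, the combs have total expected cost $\sum_jO(j^{10}\,0.999^jn)=O(n)$. ∎

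## 6. REMARKS ON SHARPNESS

Stronger tests might lower the constant $0.999$. We now show that the form of Theorem 4 cannot be improved by any Step 1 that retains the full components of some SMT. The first step of the following lemma is the bottleneck argument of [9, Theorem 3].

**Lemma 3.** *Let $a$ and $b$ be points of a canonical SMT. Suppose that there is a sequence of points from $a$ to $b$, with consecutive distances at most 2, whose intermediate members are terminals. Then, every point of the tree path from $a$ to $b$ is within distance 12 of $V\cup\{a,b\}$.*

*Proof.* The path contains no piece of a segment longer than 2. Otherwise, we could delete that piece and reconnect the tree between two consecutive members of the sequence.

Suppose that a point $z$ of the path violates the conclusion. The subpath extending a length of 12 in each direction from $z$ contains no terminal, so it lies in one Hwang tree. At each end, at most two of its segments are off the spine. It therefore follows the spine for a length of at least 8 in each direction from $z$.

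Feet on this part of the spine are at most 2 apart. Hence three consecutive unsplit teeth have their feet within distance 6 of $z$ and form a bay with $d\le4$. By Lemma 1, one of these teeth has length at most 4. Its terminal is within distance 10 of $z$, a contradiction. ∎

**Theorem 6.** *There is a constant $c>0$ with the following properties for $n$ independent uniform terminals in a square. If $2\le k\le c\sqrt n$, then in expectation at least $c^kn$ terminals belong, in every SMT, to a full component of size at least $k$. With probability $1-o(1)$, every SMT has a full component of size at least $c\ln n$.*

*Proof.* We describe a configuration that forces a large component. Let $\eta=0.1$, $\epsilon=0.001$, and $K=k+4$. A *block* is the sequence of $K$ heights
$$0,\ 0,\ \eta,\ -\eta,\ \eta,\ \dots,\ \pm\eta,\ 0,\ 0.$$
Concatenate two blocks and add a 0 at each end, obtaining $\eta_1,\dots,\eta_N$. Let $R=[-30,N+30]\times[-30,30]$. After a translation, we require the following:

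1. The set $Z=V\cap R$ consists of $N$ terminals, the $i$th of which is within $\epsilon$ of $(i,\eta_i)$ in each coordinate.
2. Every point of the boundary $\partial R$ is at distance less than 1 from a terminal.

We claim that, in every SMT, the $k$ middle terminals of one of the blocks lie in one full component. By passing to a refinement, we may assume that the SMT $T$ is canonical.

*Isolating $Z$.* Let $T_Z$ be the smallest subtree of $T$ containing $Z$. A point at distance exactly 13 from $Z$ is farther than 12 from both $V$ and $\partial R$. By Lemma 3, $T_Z$ contains no such point, so $T_Z\subset B(Z,13)$.

Every branch of $T$ leaving $T_Z$ leads to a terminal outside $R$ and hence meets $\partial R$. If there were two branches, the tree path between their points on $\partial R$ would pass through $T_Z$. It would then contain a point at distance exactly 13 from $Z$. Condition 2 makes Lemma 3 applicable to this path, so this is impossible. The rest of $T$ is therefore attached at a single point $q$, and $T_Z$ is a shortest interconnection of $Z\cup\{q\}$.

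Let $H=\eta+\epsilon$. If $q$ were at distance $t>0$ from the strip $|y|\le H$, projecting $T_Z$ onto the strip would save at least $2t$, while reattaching $q$ would cost $t$. Thus $q$ lies in the strip, and the same projection shows that all of $T_Z$ does.

*Cutting a block.* Renumber and translate so that one block consists of $z_1,\dots,z_K$, with abscissae near $1,\dots,K$, and the abscissa of $q$ is outside $(1/2,K+1/2)$. At least one of the two blocks has this property. Within this interval, choose $K+1$ terminal-free vertical slabs of width $0.45$: one before $z_1$, one between each consecutive pair, and one after $z_K$.

The tree $T_Z$ crosses every slab. If each vertical line in a slab met $T_Z$ at least twice, the slab would contain a length of at least $0.9$. That part could be replaced by the two sides of the slab within the strip and one horizontal segment, of total length $4H+0.45<0.9$. Hence the $i$th slab, $0\le i\le K$, contains a vertical line meeting $T_Z$ in exactly one point. Let $f_i$ be the height of this point.

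The part $T_i$ of $T_Z$ between lines $i-1$ and $i$ is connected. Let $\ell_i$ be its vertical length, and let $y_i$ be the height of $z_i$. Then,
$$\ell_i\ge\max(|y_i-f_{i-1}|,|y_i-f_i|).\tag{7}$$
We could replace $T_1\cup\dots\cup T_K$ by a piece of the $x$-axis with vertical connections, so
$$\sum_i\ell_i\le|f_0|+|f_K|+\sum_i|y_i|.$$
Applying (7) for $i=1,2,K-1,K$, where $|y_i|\le\epsilon$, gives
$$|f_2|+|f_{K-2}|+\sum_{i=3}^{K-2}(\ell_i-|y_i|)\le8\epsilon.\tag{8}$$

Let $\sigma_i$ be the sign of $y_i$. By (7), the $i$th summand in (8) is at least $-\sigma_if_{i-1}$ and at least $-\sigma_if_i$. Suppose that some $z_j$ with $3\le j\le K-2$ is not a leaf. Then $T_j$ is a path through $z_j$, so
$$\ell_j-|y_j|\ge|y_j|-\sigma_jf_{j-1}-\sigma_jf_j.$$
Bound summand $j+1$ using $f_j$, summands $j+2$ and $j+3$ using $f_{j+2}$, and so on. Proceed symmetrically to the left of $j$. Since the signs alternate, the terms in $f$ cancel, except possibly for one $\pm f_2$ and one $\pm f_{K-2}$. Inequality (8) now gives $|y_j|\le8\epsilon$, which is false.

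Thus $z_3,\dots,z_{K-2}$ are leaves of $T$. They are the only terminals in the connected set $T_3\cup\dots\cup T_{K-2}$, so they lie in one full component. This proves the claim.

The block found above may depend on the SMT. To fix the terminals in advance, use the same configuration with the following addition. Remove one of the two blocks, and extend $Z$ to the right by 100 further terminals of nominal height 0, enlarging $R$ accordingly. Keep the right side of $R$ at abscissa $N+30$, but move its other three sides out to $x=-100$ and $y=\pm100$. The isolation argument is unchanged.

In this configuration, let $a$ be the first point of $\partial R$ on a tree path from $q$ to a terminal outside $R$. Consider the smallest subtree containing $a$ and $V\setminus Z$. It avoids $B(Z,13)$, since any of its paths entering that set would contain a subpath between two points of $\partial R$, contrary to Lemma 3. The same lemma shows that its part inside $R$ is within distance 12 of $\partial R$. The rest of $T$ outside $T_Z$ is a single path from $q$ to this subtree. That path has length at most 32, since it could be replaced by a connection from the last terminal of $Z$ to a terminal near $(N+30,0)$. Therefore, $q$ is within distance 44 of $\partial R$. As $q$ lies in the strip and in $B(Z,13)$, its abscissa is at least $N-14$, well to the right of the block. The cutting argument now applies to this block in every canonical SMT. By refinement, its $k$ middle terminals lie in one full component of every SMT.

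*The probability.* For $k\le c\sqrt n$, the square $Q$ contains $\Omega(n/k)$ disjoint congruent windows, each of area $A=O(k)$ and large enough for this configuration. In each window, specify $s=O(k)$ disjoint squares of side $2\epsilon$: one for each point of $Z$, and others at spacing $1/2$ just outside $\partial R$. The configuration occurs if each specified square contains exactly one terminal and the rest of the window is empty. This has probability
$$p=n(n-1)\cdots(n-s+1)\left(\frac{4\epsilon^2}{n}\right)^s\left(1-\frac An\right)^{n-s}\ge e^{-O(k)}.$$
Each occurrence supplies $k$ terminals, which proves the first assertion.

For the second, take $k=\lceil c\ln n\rceil$ with $c$ small enough that $p\ge n^{-1/2}$. By the same formula, two given windows both succeed with probability at most $p^2(1-2A/n)^{-s}=(1+o(1))p^2$. The expected number of successes tends to infinity, so Chebyshev's inequality completes the proof. ∎

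Theorem 3, Corollary 1, and Theorem 6 together determine the order of the largest component.

**Corollary 2.** *For $n$ independent uniform terminals in a square, with probability $1-o(1)$, the largest full component of every canonical SMT has size $\Theta(\log n)$.*

## 7. CONCLUSIONS

For uniformly distributed terminals, Step 1 can be performed with optimal expected time and output size, up to constant factors. The expected number of candidates falls exponentially with their size, and no valid test makes it fall faster than exponentially.

Several questions remain. First, the true rate of decay is unknown, since Lemma 1 uses only part of $F(T)$. Second, we have not decided whether the seven tests of [9], without the cut test, leave linearly many candidates. Theorem 1 shows that a proof would need more than Hwang's theorem, diamonds, and triangles. Third, Step 2 now provably receives an input of linear expected size, but we do not know whether it can be completed in polynomial expected time.

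## APPENDIX: PROOF OF LEMMA 2

We divide the integral according to whether one tooth is longer than $d$.

**One tooth longer than $d$.** We have
$$U(u,b)\le U(u,0)=\frac{1-u^2}{2}-\frac{(1-u)^2}{4}\le\frac13.$$
Also, $U(u,b)$ is the area of $\{u<x<1,\ b<y<x\}$ minus $((1-u)/2-b)_+^2$. Therefore,
$$\int_0^1\!\!\int_0^1U\,du\,db=\iint_{0<y<x<1}xy\,dx\,dy-\int_0^1\frac{(1-u)^3}{24}\,du=\frac18-\frac1{96}=\frac{11}{96}.$$
For $h>d$, substitute $g=ud$, $g'=(1-u)d$, and $h'=bd$, with Jacobian $d^2$. Integrating over all $h>d$ gives $e^{-2d^2(1-U)}/(2d)$. Integrating next over $d$, and doubling to include the case $h'>d$, bounds the contribution by
$$\frac14\iint\frac{du\,db}{1-U}\le\frac14\iint\left(1+\frac32U\right)du\,db=\frac{75}{256}<0.293.$$

**Both teeth at most $d$: removing $\delta$.** We map each pair $(g,h)$ with $h\le\delta$ to a pair $(\tilde g,\tilde h)$. Let $s=g+h$. If $s\le2\delta$, the pair is unchanged. Otherwise, put
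$$\tilde s=2\sqrt{s\delta-\delta^2},\qquad\tilde h=\frac{h\tilde s}{2\delta},\qquad\tilde g=\tilde s-\tilde h.$$
Here $\tilde s>2\delta$ and $d\tilde s/ds=2\delta/\tilde s$, so the map is injective and preserves area. A changed pair satisfies $\tilde g\ge\max(\tilde h,\delta)$ and
$$\psi_\delta(g,h)=s\delta-\delta^2=\tilde s^2/4.$$
Hence, $\psi_\delta(g,h)=\psi_\infty(\tilde g,\tilde h)$ in all cases, where $\psi_\infty(g,h)$ equals $(g+h)^2/4$ for $h\le g$ and $gh$ for $h>g$.

Apply the map to both $(g,h)$ and $(g',h')$. It preserves the condition $h,h'\le g+g'$, because an unchanged tooth has length at most $\delta$. It is therefore enough to bound the integral of
$$e^{-2\psi_\infty(g,h)-2\psi_\infty(g',h')}$$
over $h,h'\le d$. There are three cases.

*Case 1: $h\le g$ and $h'\le g'$.* The contribution is
$$\left(\int_0^\infty\frac s2e^{-s^2/2}ds\right)^2=\frac14.$$

*Case 2: $h>g$ and $h'>g'$.* Write $(g,g',h,h')=d\cdot(u,v,a,b)$, where $v=1-u$. The Jacobian is $d^3$. Integrating over $d$ gives
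$$\frac18\int_0^1\!\!\int_u^1\!\!\int_v^1\frac{db\,da\,du}{(ua+vb)^2}=\frac18\int_0^1\frac1{uv}\ln\frac{(1-uv)^2}{1-2uv}\,du.$$
Since $\ln(1+x)\le x$, this is at most
$$\frac18\int_0^1\frac{uv}{1-2uv}\,du=\frac{\pi-2}{32}<0.036.$$

*Case 3: $h>g$ and $h'\le g'$, or the reverse.* In the first alternative, put $t=h-g$ and $s=g'+h'$. The integrand becomes $e^{-2g^2-2gt-s^2/2}$, and $g'$ ranges over $\max(t,s/2)\le g'<s$. The two alternatives together contribute $\int_0^\infty m(t)w(t)\,dt$, where
$$m(t)=\int_0^\infty e^{-z^2/2-zt}dz,\qquad w(t)=\int_0^\infty\left[(s-t)_+-(s/2-t)_+\right]e^{-s^2/2}ds\ge0.$$
Let $\gamma=\sqrt{\pi/2}$. The moments of $w$ are
$$w_j=\int_0^\infty t^jw(t)\,dt=\frac{1-2^{-j-2}}{(j+1)(j+2)}\int_0^\infty s^{j+2}e^{-s^2/2}ds,$$
so $w_0=3\gamma/8$, $w_1=7/24$, and $w_2=15\gamma/64$.

The function $m$ is the Mills ratio of the normal distribution. It satisfies $m(0)=\gamma$, $m'(t)=tm(t)-1$, $m'''<0$, and
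$$m(1)=e^{1/2}\int_1^\infty e^{-z^2/2}dz=0.6556\ldots<0.656.$$
The quadratic
$$q(t)=1-(1-m(1))t+(\gamma-1)(t-1)^2$$
agrees with $m$ at 0 and agrees with it to first order at 1. For each $t\ge0$, the interpolation error formula gives a $\xi\ge0$ such that
$$m(t)-q(t)=\frac{m'''(\xi)}6\,t(t-1)^2\le0.$$
The contribution of Case 3 is therefore at most
$$w_0-0.344\,w_1+(\gamma-1)(w_0-2w_1+w_2)<0.4700-0.1003+0.0458<0.416.$$

The four contributions sum to less than $0.293+0.25+0.036+0.416=0.995$. ∎
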